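# Almost Every Linear Classifier Can Be Actively Learned Exponentially Fast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active learners try to save labels by choosing their own queries. For linear classifiers, worst-case theory says that this can fail completely: some pools in the plane require every label. We show that the failure is confined to rare targets, whatever the data look like. Take any pool of $N$ points in $\mathbb R^D$ and a target with a uniformly random direction. With probability $1-\delta$, the classical greedy learner labels the whole pool correctly, using on average at most $1.06\,D\log_2N+(CD/\delta)^{(D-2)/2}$ queries. Both terms are needed. It follows that under every data distribution, almost every linear classifier can be learned with an error that falls exponentially in the number of labels. On the hardest distribution, the optimal average error after $n$ labels is of exact order $n^{-D/(D-2)}$, against $1/n$ without adaptivity. For the Gaussian kernel in fixed input dimension, a polylogarithmic number of queries labels every bounded pool. For linear classifiers we also treat adversarial and Tsybakov noise.

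## 1 Introduction

Labels are often the most expensive ingredient of a classifier. An active learner receives a pool of unlabeled objects and decides which ones to have labeled. For a threshold on the line, binary search labels $N$ objects with about $\log_2N$ queries. A central question is how far this exponential saving extends.

Viering, Krijthe and Loog [1] argue that worst-case reasoning is a poor guide to this question. Their Nuclear Discrepancy is derived by treating all directions in a ball of hypotheses as equally likely. In their experiments it selects better queries than tighter worst-case bounds do. Their analysis covers the squared loss and non-adaptive queries, and they leave open the zero-one loss, adaptive queries and the agnostic setting. We take up their average-case view in these three directions.

The obstacle is an example of Dasgupta [2]. If the pool lies on a circle, a line can cut off any single point, so every label may be needed. The minimax theory reflects this [3]. Known ways around the example restrict the data distribution [4, 5], allow comparisons or synthetic queries [6, 7], or restrict the target to finitely many directions [8].

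Without such restrictions, the general guarantees we know of are much weaker. Error $\varepsilon$ can be reached with $o(1/\varepsilon)$ labels, both for each fixed target [9] and on average over a prior [10]. The possible rates for fixed targets are classified in [11]. The greedy learner of Tong and Koller [12] is known to compete with the best learner for the given pool [2, 13, 14], but those results do not bound what the best learner needs. The closest of them, by Gonen, Sabato and Shalev-Shwartz [14], uses our prior and also stops early with a majority vote. Average-case bounds of order $D\log N$ are known when all realizable *labelings* are equally likely [15, 16]. That prior changes with the pool, so it gives no learning rate for a fixed target.

We prove that exponential savings are the typical case on every pool. The proof rests on a dichotomy: either some query splits the version space almost evenly, or one labeling already holds a share of the posterior that is independent of the pool size. A charging argument shows that the second case is rare. Nowak [17] uses a related dichotomy under a condition on the available queries. Our main geometric tool is the wet part of a convex body [18], which also appears in recent work of Sharma [19] on replacing membership queries by pools.

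Section 2 fixes the notation. Section 3 gives a probabilistic bound for the zero-one loss that does not depend on the pool size (contribution 1). Section 4 determines the label complexity (contribution 2) and the learning curves (contribution 3). Section 5 treats polynomial and Gaussian kernels (contribution 4), and Section 6 treats noisy labels (contribution 5). Sections 7 and 8 discuss the results and conclude. The proofs are in the supplementary material.

## 2 Setting and Notation

Objects lie in $\mathbb R^d$ and have features $\phi(x)\in\mathbb R^D\setminus\{0\}$, where $D\ge3$. Except when we discuss kernels, we identify $x$ with $\phi(x)$. A vector $w$ defines the classifier $f_w(x)=\operatorname{sign}\langle w,x\rangle$. Linear classifiers on $\mathbb R^d$ with an offset correspond to $D=d+1$. The zero-one loss under a distribution $P$ is $L_P(h,f)=P\{h\ne f\}$.

The pool $\hat P$ consists of $N$ arbitrary points. After it is fixed, the target $w$ is drawn from the uniform distribution $\mu$ on the ball $H=\{\|w\|\le1\}$. Let $Y$ be the vector of pool labels, $\operatorname{Ent}(Y)$ its entropy in bits, and $M$ the number of its values with positive probability. Logarithms have base two. We have $\operatorname{Ent}(Y)\le\log M$ and $M\le2N^{D-1}$ [20].

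A learner may query pool points only, and $T$ denotes its number of queries. When we speak of learning under a distribution $P$, the learner may draw as many unlabeled i.i.d. points as it likes and query those.

The *version space* $V$ is the set of $w\in H$ with $y\langle w,x\rangle\ge0$ for all labeled pairs $(x,y)$. It is almost surely a convex body containing the origin, and the posterior $\mu_V$ is uniform on it. The *vote* $h_V(x)$ is the more probable label of $x$. We define the *uncertainty* of a point and of the pool by
$$u_V(x)=\mu_V\{w:f_w(x)\ne h_V(x)\},\qquad t(V)=\max_{x\in\hat P}u_V(x).$$
The **greedy learner with threshold $\tau$** queries a most uncertain pool point as long as $t(V)>\tau$, and then outputs $h_V$. Ties are broken by a fixed rule.

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A subscript marks a dependence, as in $C_D$. Unless stated otherwise, $0<\varepsilon,\delta\le1/9$.

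## 3 A Probabilistic Bound for the Zero-One Loss

If every pool point has uncertainty at most $t$, a union bound shows that the vote errs somewhere with probability at most $Nt$. Convexity removes the dependence on $N$.

**Theorem 1 (Probabilistic zero-one bound).** *For every version space $V$ and every $t>0$,*
$$\mu_V\{w: f_w(x)\ne h_V(x)\text{ for some }x\ne0\text{ with }u_V(x)\le t\}\le1200\,D\,t^{2/D}.$$

This is a version of the wet-part bound of Bárány and Larman [18] for halfspaces through the origin, with explicit dependence on the dimension. It suggests the threshold
$$\tau(\delta)=\Big(\frac{\delta}{1200D}\Big)^{D/2}.$$

## 4 Label Complexity and Learning Curves

**Arbitrary Pools.** Our main result bounds the time needed to reach this threshold.

**Theorem 2 (Label complexity of the greedy learner).** *On every pool, the greedy learner with threshold $\tau(\delta)$ labels all points correctly with probability at least $1-\delta$, and*
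$$\mathbb E\,T\le1.06\operatorname{Ent}(Y)+(CD/\delta)^{(D-2)/2}.\tag{1}$$
*Moreover, with probability at least $1-4\delta$,*
$$T\le1.06\log M+(CD/\delta)^{(D-2)/2}.\tag{2}$$

Apart from a cost that does not depend on the pool, each query thus yields more than $0.94$ bits. Theorems 1 and 2 hold, with the same proofs, when $H$ is any convex body containing the origin.

**Theorem 3 (Lower bounds).** *Consider learners, possibly randomized, that label the whole pool correctly with probability at least $1-\delta$.*

*(a) On every pool, $\mathbb E\,T\ge\operatorname{Ent}(Y)-1-\delta\log M$.*

*(b) For $\delta\le c$, some pool forces $\mathbb E\,T\ge(c/\delta)^{(D-2)/2}$. If the ball $H$ is replaced by a truncated circular cone, some pool forces $\mathbb E\,T\ge(cD/\delta)^{(D-2)/2}$.*

*(c) For fixed $D$, the smallest achievable $\mathbb E\,T$ on the hardest pool of size $N\ge2$ is*
$$\Theta\big(\log N+\min\{N,\ \delta^{-(D-2)/2}\}\big).$$

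For lines in the plane, the setting of Dasgupta's example, $O(\log N+\delta^{-1/2})$ queries suffice.

**Individual Targets.** The next result uses the prior only to define a null set.

**Theorem 4 (Exponential rate for almost every target).** *There is a learner, which does not know $P$ and outputs $h_n$ when given a budget of $n$ labels, with the following property. For every distribution $P$ and Lebesgue-almost every $w$, almost surely*
$$L_P(h_n,f_w)\le2^{-0.93\,n/(D-1)}\quad\text{for all sufficiently large }n.$$
*For no learner can $0.93$ be replaced by a number above $1$.*

*The null set cannot be removed. For $D=3$ there is a distribution $P$ such that every learner has a target for which, with probability at least $1/2$, its loss is at least $1/(n\log n)$ for infinitely many $n$.*

**Average Learning Curves.** Averaging the loss over the prior brings the rare, slow targets back in. We can compute their effect.

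**Theorem 5 (Exact average-case rate).** *For fixed $D$,*
$$\sup_P\ \inf_{\text{learners with }n\text{ labels}}\ \mathbb E\,L_P(h_n,f_w)=\Theta\big(n^{-D/(D-2)}\big).$$
*A learner that does not know $P$ attains this rate. If the queries must be chosen before any label is seen, the rate is $\Theta(1/n)$.*

For a worst-case target the rate is also $\Theta(1/n)$, even with adaptive queries [2, 3]. Beating the rate of random sampling on all distributions therefore takes both adaptivity and the average-case view.

## 5 Kernels

The second term of (1) is exponential in $D$, which appears to rule out kernels. However, the features of a $d$-dimensional input lie on a $d$-dimensional surface. For polynomial features this lets us put $d$ in the exponent in place of $D$.

**Theorem 6 (Polynomial and Gaussian kernels).**

*(a) Let the coordinates of $\phi:\mathbb R^d\to\mathbb R^D$ be polynomials of degree at most $r$, where $r\ge1$. On every pool, the greedy learner with threshold $\tau_r(\delta)=\frac\delta2(2000\,rD^4/\delta)^{-d}$ labels all points correctly with probability at least $1-\delta$, and*
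$$\mathbb E\,T\le\operatorname{Ent}(Y)\,\delta^{-1}(2000\,rD^4/\delta)^d.$$

*(b) Let the labels be the signs of a centered Gaussian process with covariance $\exp(-\|x-x'\|^2/2\sigma^2)$. Let the pool be any $N$ points in a ball of radius $\rho\sigma$ in $\mathbb R^d$. The greedy learner for this prior, with a suitable threshold, labels all points correctly with probability at least $1-\delta$, and*
$$\mathbb E\,T\le C_d\,\delta^{-d-1}\big(\rho^2+\log(N/\delta)\big)^{7d^2}.$$

Part (b) concerns the kernel used in [1]. It realizes every labeling of $N$ distinct points, so in the worst case all $N$ labels are needed.

## 6 Agnostic Setting

Now examples come from a joint distribution with marginal $P$, and $\operatorname{err}(h)=\Pr\{h(x)\ne y\}$. In both theorems below, the good set of targets is fixed first. The noise may then be chosen with knowledge of the target.

**Theorem 7 (Adversarial noise).** *Given $\varepsilon$, $\delta$ and $\nu\ge0$, there is a learner that uses at most*
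$$1.06(D-1)\log\frac1\varepsilon+C\Big(D+\log\frac1\delta\Big)\frac{\nu^2}{\varepsilon^2}+(D/\delta)^{CD}$$
*labels and has the following property. For every $P$ there is a set $G$ with $\mu(G)\ge1-\delta$ such that, for every $w\in G$ and every joint distribution with marginal $P$ and $\operatorname{err}(f_w)\le\nu$, the output satisfies $\operatorname{err}(h)\le\operatorname{err}(f_w)+\varepsilon$ with probability at least $1-\delta$.*

The term $D\nu^2/\varepsilon^2$ has the order of the standard lower bound [21]. Hanneke [22] attains it for every class, and we use his learner as a subroutine. For linear classifiers his bound contains a further term $\tilde O(D/\varepsilon)$, and order $1/\varepsilon$ is unavoidable in the worst case. Theorem 7 makes the dependence of this term on $\varepsilon$ logarithmic.

**Theorem 8 (Tsybakov noise).** *Given $\varepsilon$, $\delta$, $a\ge1$ and $\alpha\in(0,1]$, there is a learner that uses at most*
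$$a^2\varepsilon^{2\alpha-2}\big(D\log(1/\varepsilon)/\delta\big)^{CD}$$
*labels and has the property in Theorem 7, with the condition $\operatorname{err}(f_w)\le\nu$ replaced by*
$$L_P(h,f_w)\le a\big(\operatorname{err}(h)-\operatorname{err}(f_w)\big)^\alpha\quad\text{for all classifiers }h,\tag{3}$$
*where $f_w$ is the Bayes classifier.*

Bounded noise corresponds to $\alpha=1$. The number of labels is then polylogarithmic in $1/\varepsilon$ for every marginal.

## 7 Discussion

The first limitation is the dimension. By Theorem 3 the exponential cost in (1) is real, and by Theorem 5 the gain in the average rate fades as $D$ grows. In high dimension some structure in the data is needed, and Theorem 6 gives one kind that suffices.

Second, we do not know whether the factor $1.06$ can be lowered to $1$. It comes from the constant $1/e$ in Grünbaum's inequality. We also do not claim that the exponents in Theorem 6, or the exponents $CD$ in Theorems 7 and 8, are sharp.

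Third, the prior need not be exactly right. If the true prior has density at most $\kappa$ with respect to $\mu$, all failure probabilities grow by a factor of at most $\kappa$. It is essential, however, that the pool is not designed after seeing the target. Note also that Theorem 7 competes with a typical classifier $f_w$, which need not be the best linear classifier.

Finally, we have counted labels and ignored running time. Implementations of the greedy rule are studied in [14].

## 8 Conclusion

For linear classifiers in fixed dimension, no data distribution prevents exponential savings in labels, except on a null set of targets. The classical greedy learner achieves these savings on finite pools, with the optimal dependence on both the pool size and the confidence. For the zero-one loss, this gives a proof of the position argued in [1]: the scenarios that dominate worst-case bounds are rare, and a learner gains a great deal by planning for the typical ones.

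# Supplementary Material

## A Background Theory

We use the following published results. Here $B$ is the Euclidean unit ball.

**(F1)** Among convex bodies of a given volume in $\mathbb R^k$, the ball minimizes the expected volume of the convex hull of $n$ independent uniform points [23].

**(F2)** A closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume [24].

**(F3)** Call a convex body $K\subset\mathbb R^D$ *isotropic* if its uniform distribution has mean zero and identity covariance. Then $B\subseteq K\subseteq(D+1)B$ [25], and every one-dimensional marginal has density at most $1$ [26]. Together with (F2), a hyperplane at distance $s$ from the origin leaves a fraction at least $1/e-s$ of $K$ on each side.

**(F4)** Any $m$ polynomials of degree at most $r\ge1$ on $\mathbb R^d$ realize at most $(50rm)^d$ sign vectors in $\{-,0,+\}^m$ [27, Section 6.2].

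The remaining facts hold for any class of VC dimension at most $D$, and in particular for the classifiers $f_w$.

**(F5)** Suppose $m\ge2$ i.i.d. points are labeled by a member of the class. With probability at least $1-\delta$, every consistent member has loss at most $C(D\log m+\log(1/\delta))/m$ [28].

**(F6)** Given $m$ such points, the one-inclusion predictor has expected loss at most $D/(m+1)$ [29].

**(F7)** Suppose the best member of the class has error at most $\beta$. There is an active learner whose output has error within $\varepsilon$ of the best, with probability at least $1-\delta$, and whose number of labels is at most [22]
$$C\big(D+\log(1/\delta)\big)\beta^2/\varepsilon^2+CD\varepsilon^{-1}\log^C\big(D/(\varepsilon\delta)\big).$$

**(F8)** Suppose the class contains the Bayes classifier and (3) holds. Empirical risk minimization on $\lceil Ca\lambda^{\alpha-2}(D\log(2/\lambda)+\log(1/\delta))\rceil$ examples has excess error at most $\lambda\in(0,1)$, with probability at least $1-\delta$ [30].

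## B Proofs

### B.1 Proof of Theorem 1

For a convex body $K\subset\mathbb R^k$, the *wet part* $K(\tau)$ is the set of points of $K$ that lie in some closed halfspace $A$ with $\operatorname{vol}(A\cap K)\le\tau$. The exponent in the next lemma, and the comparison with random polytopes, are from [18]. We give a proof in order to track the dimension.

**Lemma 1.** *For $k\ge2$ we have $\operatorname{vol}K(\tau)\le68k\,(\operatorname{vol}K)^{1-2/(k+1)}\,\tau^{2/(k+1)}$.*

*Proof.* Scale so that $\operatorname{vol}K=1$. We may assume $\tau\le1/2$. Draw $n=\lfloor1/(2\tau)\rfloor\ge1/(4\tau)$ uniform points from $K$. A halfspace of volume at most $\tau$ contains none of them with probability at least $1/2$. Hence $\operatorname{vol}K(\tau)$ is at most twice the expected fraction of $K$ missed by their convex hull. By (F1), it suffices to bound this fraction for the unit ball.

Let $z=(1-s)e_1$ with $0\le s\le1$. The cap beyond $z$ contains a cone of height $s$ and base radius $\sqrt s$. The volume of the unit $k$-ball is at most twice that of the unit $(k-1)$-ball, so the cap has relative volume at least $s^{(k+1)/2}/(2k)$. By symmetry, each of the $2^k$ orthants with apex $z$ has relative volume at least $s^{(k+1)/2}/(k2^k)$.

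If every orthant contains a sample point, then $z$ lies in the hull. Put $s_0=(k^22^k/n)^{2/(k+1)}$. For $s\ge s_0$, the probability that $z$ is missed is therefore at most
$$2^k\exp\big(-k(s/s_0)^{(k+1)/2}\big)\le2^ke^{-ks/s_0}.$$
The depth $s$ of a uniform point has density at most $k$. So the expected missed fraction is at most $ks_0+s_0(2/e)^k\le2ks_0$. Finally, $s_0\le4(2k^2)^{2/(k+1)}\tau^{2/(k+1)}\le17\tau^{2/(k+1)}$. ∎

To prove the theorem, scale $V$ about the origin to volume one. Let $W$ be the union of the sets $A\cap V$ over all closed halfspaces $A$ with $0\in\partial A$ and $\operatorname{vol}(A\cap V)\le t$. This set is closed and contains the set in the theorem.

Let $V_s=V\cap\{w_1=s\}$, and let $v(s)$ be its $(D-1)$-dimensional volume. For $A$ as above and $s\ne0$, the set $A\cap V$ contains the cone with apex $0$ and base $A\cap V_s$. Hence $\operatorname{vol}_{D-1}(A\cap V_s)\le Dt/|s|$. Lemma 1 with $k=D-1$ gives
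$$\operatorname{vol}_{D-1}(W\cap V_s)\le68D\,v(s)^{1-2/D}\,(Dt/|s|)^{2/D}.$$

Let $b$ be the width of $V$ in the first coordinate. Then $|s|\le b$ on $V$. The cones from $V_s$ to the two extreme points in this direction show that $v(s)\le D/b$. Using this for small $|s|$, and Hölder's inequality with $\int v=1$ for the rest, we get
$$\int_{|s|\le b/D}v^{1-2/D}|s|^{-2/D}ds\le\frac2{1-2/D}\le6,$$
$$\int_{b/D\le|s|\le b}v^{1-2/D}|s|^{-2/D}ds\le(2\ln D)^{2/D}\le2.$$
Since $D^{2/D}\le2.1$, we conclude that $\operatorname{vol}W\le68\cdot2.1\cdot8\,Dt^{2/D}\le1200Dt^{2/D}$. ∎

### B.2 Proof of Theorem 2

When the learner stops, Theorem 1 shows that its output is correct on the whole pool with posterior probability at least $1-\delta$. It remains to count queries.

Let $q(V)$ be the largest posterior probability of a single labeling of the pool. We call the hyperplanes $x^\perp$, for $x\in\hat P$, the *pool hyperplanes*.

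**Lemma 2 (A balanced query or a dominant labeling).**

1. *If $t(V)<0.362$, then $q(V)\ge(200\sqrt{D+2})^{-D}$.*
2. *If $t(V)<2^{-D}/e$, then $q(V)\ge2^{-D}$.*
3. *Always $q(V)\ge1-1200D\,t(V)^{2/D}$.*

*Proof.* For part 1, map $V$ affinely to an isotropic body $K$. Since $1/e-1/200>0.362$, (F3) shows that no pool hyperplane meets the ball $\frac1{200}B\subset K$. All points of this ball give the same labeling. Among sets of a given volume, the centered ball has the smallest second moment, so $\operatorname{vol}K\le\operatorname{vol}(\sqrt{D+2}\,B)$. This proves part 1.

For part 2, let $\bar w$ be the centroid of $V$. For $v\in V$, the body $(V+v)/2\subseteq V$ has centroid $(\bar w+v)/2$. By (F2), a hyperplane through this point leaves a fraction at least $2^{-D}/e$ of $V$ on each side. So no pool hyperplane meets the convex set $(\bar w+V)/2$, which has relative volume $2^{-D}$.

Part 3 follows from Theorem 1. ∎

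Continue the greedy run until no uncertainty is left. Let $V_j$ be the version space after $j$ queries, and put $t_j=t(V_j)$ and $q_j=q(V_j)$.

**Lemma 3 (Charging).** *For every $q\in(0,1]$,*
$$\mathbb E\sum_jt_j\,\mathbf 1[q_j\ge q]\le\frac1q-1.$$

*Proof.* Let $p_j$ be the posterior probability of the true labeling at time $j$. Either answer removes at least a fraction $t_j$ of $V_j$, so $t_j/p_j\le1/p_j-1/p_{j+1}$. The sequence $p_j$ is nondecreasing and at most one. Telescoping gives
$$\sum_j\frac{t_j}{p_j}\mathbf 1[p_j\ge q]\le\frac1q-1.$$
Given the first $j$ answers, $t_j$ is known. The conditional expectation of $\mathbf 1[p_j\ge q]/p_j$ equals the number of labelings with posterior probability at least $q$, which is at least $\mathbf 1[q_j\ge q]$. Taking expectations finishes the proof. ∎

**Lemma 4 (Unbalanced queries are few).** *There is an absolute constant $C_1\ge1$ with the following property. For $\delta\le1/2$, and starting from any version space, the expected number of steps with $\tau(\delta)<t_j<0.362$ is at most*
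$$A(\delta)=(C_1D/\delta)^{(D-2)/2}.$$

*Proof.* Lemmas 2 and 3 hold for any starting version space. We apply them on three ranges.

- Steps with $2^{-D}/e\le t_j<0.362$ number at most $e2^D(200\sqrt{D+2})^D$ in expectation.
- Steps with $\tau(1/2)<t_j<2^{-D}/e$ number at most $2^D(2400D)^{D/2}$ in expectation.
- Consider steps with $t_j\le\tau(1/2)$ and $2^i\tau(\delta)<t_j\le2^{i+1}\tau(\delta)$, where $i\ge0$. They have $q_j\ge1-\min\{1/2,\,2^{2(i+1)/3}\delta\}$, so their expected number is at most $2\cdot2^{2(i+1)/3}\delta/(2^i\tau(\delta))$. The sum over $i$ is at most
$$16\delta/\tau(\delta)=16\cdot1200D\,(1200D/\delta)^{(D-2)/2}.$$

For $D\ge3$ and $C\ge1$ we have $CD\le(3C)^{D-2}$. Hence the three bounds together are at most $A(\delta)$ for a suitable $C_1$. ∎

**The expectation bound.** Call a step *balanced* if $t_j\ge0.362$. Its answer has conditional entropy at least $0.9443>1/1.06$. The answers are a function of $Y$. By the chain rule, the expected number of balanced steps is at most $1.06\operatorname{Ent}(Y)$. Together with Lemma 4 this proves (1).

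**The tail bound.** We divide the steps before stopping into three kinds.

*Balanced steps.* Except with probability $\delta$, the true labeling has prior probability at least $\delta/M$. In that case the nonnegative gains $\log(\mu(V_j)/\mu(V_{j+1}))$ sum to at most $\log(M/\delta)$.

Let $\xi_i$ be the gain of the $i$th balanced step, with $\xi_i=1$ if there is no such step. Then $\xi_i\in[0.6,1.5]$, and its conditional mean is at least $0.9443$. Put $m=\lceil1.06\log(M/\delta)+C\log(1/\delta)\rceil$. If there are $m$ balanced steps, then $\sum_{i\le m}\xi_i\le m/1.06\le0.9434m$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-cm}\le\delta$.

*Steps with $\tau(\sqrt\delta)<t_j<0.362$.* By Lemma 4 and Markov's inequality, from any state the probability of $\lceil2A(\sqrt\delta)\rceil$ further such steps is at most $1/2$. So, except with probability $\delta$, their number is at most $\lceil\log(1/\delta)\rceil\lceil2A(\sqrt\delta)\rceil$. This is at most $CA(\delta)$, because $A(\sqrt\delta)\le\delta^{1/4}A(\delta)$.

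*Steps with $\tau(\delta)<t_j\le\tau(\sqrt\delta)$.* At such a step, start an *attempt* unless one is already running. Let $y^*$ be the labeling given by the vote at the start of the attempt. The attempt ends when an answer contradicts $y^*$ or the learner stops.

By Theorem 1, $y^*$ has posterior probability at least $1-\sqrt\delta\ge2/3$. If $y^*$ is true, the learner follows a fixed sequence of $l$ queries until it stops. Along this sequence the posterior probability of $y^*$ only grows, so $\tau(\delta)<t_j\le\sqrt\delta<0.362$ throughout. Lemma 4 then gives $\frac23l\le A(\delta)$.

The attempt follows this same sequence until it ends, so it has at most $2A(\delta)$ steps. A third attempt starts only if the first two are contradicted, which has probability at most $\delta$. Otherwise there are at most $4A(\delta)$ steps of this kind.

The exceptional probabilities add up to $4\delta$. Since $\log(1/\delta)\le CA(\delta)$, we obtain (2). ∎

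### B.3 Proof of Theorem 3

**(a)** Given the learner's random seed, its answers form a prefix code and have entropy at most the expected number of queries. By Fano's inequality, the entropy of $Y$ given the seed and the answers is at most $1+\delta\log M$. Adding the two bounds proves (a).

**(b)** We use the higher-dimensional form of Dasgupta's circle [2, 14]. Put $k=D-1$, write $w=(w_0,v)$, and set $z=v/(w_0\sqrt k)$. For $u\in S^{k-1}$ let $x_u=(1,-u/\sqrt k)$. Then
$$\langle w,x_u\rangle=w_0(1-\langle z,u\rangle).$$
We reveal $\operatorname{sign}w_0$, which is independent of $z$, to the learner. Call $x_u$ *flipped* if $\langle z,u\rangle>1$.

The law of $z$ is rotation invariant, and $1/\|z\|$ is the absolute value of a Student variable with $k$ degrees of freedom. The density of $1/\|z\|$ on $[0,2]$ is therefore at least an absolute constant $c_0>0$. For $0<\eta\le1$ define
$$E_0=\{\|z\|<1\},\qquad E_1=\{1+\eta/2\le\|z\|\le1+\eta\}.$$
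Their probabilities satisfy $p_0\ge c_0$ and $p_1\ge c_0\eta/6$.

Let the pool consist of the points $x_u$ with $u$ in a $\sqrt{\eta/2}$-net of the sphere, of size at most $C_D\eta^{-(D-2)/2}$. On $E_0$ no point is flipped. On $E_1$ some point is flipped, because $(1-\eta/4)(1+\eta/2)>1$.

A cap of angle $\theta\le\pi/2$ in $S^{k-1}$ has normalized measure at most $\sin^{k-1}\theta$. Hence, given $E_1$, each fixed point is flipped with probability at most $\beta=(2\eta)^{(D-2)/2}$.

Fix the seed and the revealed sign. Consider the *quiet run*, in which no queried point is flipped. Suppose it has at most $1/(2\beta)$ queries. It then occurs on all of $E_0$ and on at least half of $E_1$. Its output is wrong on one of these two events, so the failure probability is at least $\min\{p_0,p_1/2\}$.

If this minimum is at least $2\delta$, the quiet run must have more than $1/(2\beta)$ queries with probability at least $1/2$ over the seed and the sign. Consequently
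$$\mathbb E\,T\ge\frac{p_0}4(2\eta)^{-(D-2)/2}.\tag{4}$$
Taking $\eta=24\delta/c_0$ proves the claim for the ball.

For the cone $H=\{\|v\|\le w_0\le1\}$, take $\eta=32\delta/k\le1/k$, $x_u=(1,-(1+\eta)u)$ and $z=(1+\eta)v/w_0$. Now $z$ is uniform in a ball of radius $1+\eta$. So $p_0\ge1/e$ and $p_1\ge1-e^{-k\eta/4}\ge4\delta$, and (4) gives the claim.

**(c)** The upper bound follows from (1) and $T\le N$. For the lower bound, $N$ points spanning equally spaced lines in a plane have $2N$ equally likely labelings. Fano's inequality then gives $\mathbb E\,T\ge c\log N$.

Next apply (4) for the ball with $\eta=\max\{24\delta/c_0,(C_D/N)^{2/(D-2)}\}$, repeating points if needed to reach size $N$. This gives the second term. If $\eta>1$, that term is bounded in terms of $D$ and is absorbed by the first. ∎

### B.4 Proof of Theorem 4

**The rate.** Put
$$n_j=\lceil1.001^j\rceil,\qquad N_j=\lfloor2^{0.94n_j/(D-1)}\rfloor,\qquad\delta_j=n_j^{-1/(D-2)}.$$
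Given the budget $n$, take the largest $n_j\le n$. Run the greedy learner with threshold $\tau(\delta_j)$ on the first $N_j$ unlabeled points, for at most $n_j$ queries. Output a linear classifier consistent with the inferred labels, if there is one.

Since $1.06\cdot0.94<1$, the right side of (2) is below $n_j$ for large $j$. By Theorem 2 and (F5), except with probability $6\delta_j$ over the target and the sample, the loss is at most $C_Dn_j/N_j$.

The $\delta_j$ are summable, and $0.94/1.001>0.93$. The Borel–Cantelli lemma gives the stated rate almost surely. Fubini's theorem then gives it for almost every $w$.

**The constant.** Let $P$ be uniform on the sphere, so that $L_P(f_w,f_{w'})$ is the angle between $w$ and $w'$ divided by $\pi$. The targets within loss $\lambda$ of any fixed classifier have measure at most $C_D\lambda^{D-1}$. Given the unlabeled data and the seed, a learner has at most $2^n$ possible outputs. So it reaches loss $2^{-bn/(D-1)}$ with probability at most $C_D2^{(1-b)n}$. For $b>1$ this is summable, and the event almost surely occurs only finitely often.

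**The null set.** We embed a tree construction of the kind used in [9]. Take targets $w=(1,\cos\varphi,\sin\varphi)$ with $\varphi$ uniform. For an arc $I$ with midpoint $m$ and half-length $l$, the point $x_I=(-\cos l,\cos m,\sin m)$ is positive exactly when $\varphi\in I$.

Level $0$ is the whole circle. Level $j$ splits every arc of level $j-1$ into $k_j$ equal arcs, where $k_j$ is a multiple of four. Let $P$ give mass $\lambda_j=2^{-j}/(k_1\cdots k_j)$ to the point of each arc of level $j\ge1$.

Give the learner $n=k_j/4$ labels, and condition on its randomness and on the true arc of level $j-1$. The answers at levels below $j$ are then fixed. A query at level $j$ or deeper is negative unless its arc lies in the true arc of level $j$. The run with all these answers negative therefore occurs for at least three quarters of the $k_j$ candidate arcs. Its output is correct on level $j$ for at most one candidate.

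So the loss is at least $\lambda_j$ with probability at least $1/2$. Choose $k_j$ so large that $\lambda_j\ge1/(n\log n)$. By the reverse Fatou lemma, these events occur for infinitely many $j$ with probability at least $1/2$. The same then holds for some fixed $\varphi$. ∎

### B.5 Proof of Theorem 5

**Upper bound.** Let $n$ be large. Run the greedy learner on $n^6$ i.i.d. points for at most $n/2$ queries. Use $\delta=C_Dn^{-2/(D-2)}$, with $C_D$ chosen so that the right side of (2) is at most $n/2$. Let $h$ be a linear classifier consistent with the inferred labels, if there is one, and put $\lambda=L_P(h,f_w)$. By Theorem 2 and (F5), we have $\lambda\le n^{-4}$ except with probability $5\delta+n^{-4}$.

Now label $m=\lfloor n/2\rfloor$ fresh random points. Output $h$ if it is correct on all of them. Otherwise output the one-inclusion predictor trained on them. Given $w$ and $h$, (F6) bounds the expected loss by
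$$\lambda(1-\lambda)^m+\min\{m\lambda,\ D/(m+1)\}.$$
This is at most $2n^{-3}$ if $\lambda\le n^{-4}$, and it is always at most $(D+1)/m$. The total is $O_D(n^{-3}+\delta/n)=O_D(n^{-D/(D-2)})$.

**Lower bound.** In the construction for the ball in B.3, let $P$ be the law of $x_u$ for uniform $u$. Choose $\eta$ so that $\beta=1/(2n)$. The quiet run occurs on $E_0$ and on at least half of $E_1$. On $E_1$ the flipped points have mass at least $c_D\eta^{(D-2)/2}$, and on $E_0$ there are none. By the triangle inequality, the expected loss is at least
$$\min\{p_0,p_1/2\}\,c_D\eta^{(D-2)/2}\ge c_Dn^{-D/(D-2)}.$$

**Non-adaptive learners.** The upper bound is (F6). For the lower bound, let $P$ be uniform on a great circle. The projection of $w$ on its plane has a uniform direction. The $n$ queries cut the circle of directions into at most $2n$ arcs, of lengths $l_i\le\pi$.

Two independent targets in arc $i$ disagree on expected mass $l_i/(3\pi)$. So any output has conditional expected loss at least $l_i/(6\pi)$. The total is at least $\sum_il_i^2/(12\pi^2)\ge1/(6n)$. ∎

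### B.6 Proof of Theorem 6

**Lemma 5.** *In the setting of part (a), if $t(V)\le\tau_r(\delta)$, then the vote is correct on the whole pool with posterior probability at least $1-\delta$.*

*Proof.* Let $\bar w$ and $\Sigma$ be the mean and covariance of $\mu_V$. Write $w=\bar w+\Sigma^{1/2}v$, so that $v$ is uniform in an isotropic body $K$. Since $t(V)<0.1$, (F3) puts every pool hyperplane at distance at least $1/4$ from the origin in these coordinates. Hence for every pool point,
$$\psi(x)=\frac{\Sigma^{1/2}\phi(x)}{\langle\bar w,\phi(x)\rangle}$$
is well defined and $\|\psi(x)\|\le4$. By (F2) the vote agrees with $f_{\bar w}$. Up to a null set, it is wrong at $x$ exactly when $v$ lies in $A_x=\{v:\langle v,\psi(x)\rangle\le-1\}$.

Put $s=\delta/(2D)$ and $\eta=s/(2D^2)$. Group the pool points by the vector $(\lfloor\psi_i(x)/\eta\rfloor)_{i\le D}$. The group of $x$ is determined by the signs of $\langle\bar w,\phi(x)\rangle$ and of
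$$(\Sigma^{1/2}\phi(x))_i-l\eta\langle\bar w,\phi(x)\rangle,\qquad i\le D,\quad l\in\mathbb Z,\quad|l|\le4/\eta.$$
These are at most $10D/\eta=40D^4/\delta$ polynomials of degree at most $r$. By (F4) there are at most $\mathcal N=(2000rD^4/\delta)^d$ groups.

Choose one representative from each group. If $x'$ represents $x$, then (F3) gives, for all $v\in K$,
$$|\langle v,\psi(x)-\psi(x')\rangle|\le(D+1)\sqrt D\,\eta\le s.$$
If $v\in K$ and $(1-s)v\in A_x$, then $\langle v,\psi(x)\rangle\le-1-s$, and so $v\in A_{x'}$. Therefore $(1-s)K\cap\bigcup_xA_x$ has relative volume at most $\mathcal N\,t(V)\le\delta/2$. The set $K\setminus(1-s)K$ has relative volume at most $Ds=\delta/2$. ∎

**(a)** Correctness is Lemma 5. An answer with uncertainty $t\le1/2$ has entropy at least $2t$. The chain rule gives $\mathbb E\,T\le\operatorname{Ent}(Y)/(2\tau_r(\delta))$.

**(b)** Center the ball at the origin. The process can be written as
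$$g(x)=e^{-\|x\|^2/2\sigma^2}\sum_{\mathbf i\in\mathbb N_0^d}w_{\mathbf i}\frac{(x/\sigma)^{\mathbf i}}{\sqrt{\mathbf i!}},$$
with independent standard normal coefficients $w_{\mathbf i}$. Let $Y'$ be the labeling given by the terms of degree at most $r$. A standard normal vector has a uniform direction, so $Y'$ follows the model of part (a) with $D\le(r+1)^d$.

At each pool point, the discarded part is independent of the retained part, and their variances sum to one. The variance $\omega$ of the discarded part is the probability that a Poisson variable with mean $\|x\|^2/\sigma^2$ exceeds $r$. Thus $\omega\le e^{2\rho^2-r}$. The two signs differ with probability $\pi^{-1}\arcsin\sqrt\omega\le\sqrt\omega$. Hence
$$\zeta:=\Pr\{Y\ne Y'\}\le Ne^{\rho^2-r/2}.$$

Put $\ell=\rho^2+\log(N/\delta)$ and $\tau=\tau_r(\delta/2)$. Since $\log(1/\tau)=O_d(\log(r/\delta))$, we can choose $r=\lceil C_d\ell\rceil$ so that $\zeta\le\delta\tau/(18N)$.

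Run the greedy learner for the law of $Y$, with threshold $\tau/2$. We have $\operatorname{Ent}(Y)\le\operatorname{Ent}(Y')+1+\zeta N\le C_d\ell^{d+1}$. As in part (a),
$$\mathbb E\,T\le\operatorname{Ent}(Y)/\tau\le C_d\,\ell^{\,d+1+d(4d+1)}\delta^{-d-1}\le C_d\,\ell^{\,7d^2}\delta^{-d-1}.$$

For correctness, identify each leaf of the learner's decision tree with the set $S$ of labelings that reach it, and let $y_S$ be its output. Call the leaf *good* if
$$\Pr\{Y\ne Y'\text{ and }(Y\in S\text{ or }Y'\in S)\}\le\tfrac\tau4\Pr\{Y\in S\}.$$
The left sides sum to at most $2\zeta$ over all leaves. So $Y$ reaches a leaf that is not good with probability at most $8\zeta/\tau$.

At a good leaf, every pool point $x$ satisfies
$$\Pr\{Y'_x\ne(y_S)_x\mid Y'\in S\}\le\frac{\tau/2+\tau/4}{1-\tau/4}\le\tau.$$
The event $Y'\in S$ defines a version space of the truncated model. Lemma 5 gives $\Pr\{Y'\ne y_S\mid Y'\in S\}\le\delta/2$. The total failure probability is at most $\zeta+8\zeta/\tau+\delta/2\le\delta$. ∎

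### B.7 Proof of Theorem 7

As in disagreement-based learning [31], we confine the queries to a small region. Theorem 1 allows us to use the region of non-negligible uncertainty, which can be far smaller than the region of disagreement.

**Lemma 6 (Localization).** *Let $w\sim\mu$, and let $V$ be the version space of $m\ge0$ i.i.d. points from $P$ labeled by $f_w$. Put $R=\{x:u_V(x)>\tau(\gamma)\}$. With probability at least $1-2\gamma$, we have $f_w=h_V$ everywhere outside $R$, and*
$$P(R)\le\frac D{(m+1)\,\gamma\,\tau(\gamma)}.$$

*Proof.* By Theorem 1, the first assertion fails with probability at most $\gamma$. The vote is Bayes optimal, so (F6) gives $\mathbb E\int u_V\,dP\le D/(m+1)$. Since $\tau(\gamma)P(R)\le\int u_V\,dP$, the second assertion follows from Markov's inequality. ∎

Put $\gamma=\delta^2/28$ and $m=\lfloor\delta/(4(\nu+\varepsilon))\rfloor$. The learner has two stages, and it halts if it would exceed the stated budget.

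**Stage 1.** Draw $m$ points and run the greedy learner on them with threshold $\tau(\gamma)$. Form $V$ and $R$ from the $m$ inferred labels.

First consider the noiseless run, in which all answers come from $f_w$. Call it successful if it infers all $m$ labels correctly within the budget (2), with $\gamma$ in place of $\delta$, and the conclusions of Lemma 6 hold. It fails with probability at most $7\gamma=\delta^2/4$.

Let $G$ be the set of $w$ for which the conditional failure probability is at most $\delta/4$. Markov's inequality gives $\mu(G)\ge1-\delta$. The set $G$ does not depend on the conditional law of the labels.

Now fix $w\in G$ and a joint distribution as in the theorem. Except with probability $m\nu\le\delta/4$, all $m$ labels agree with $f_w$, and the actual run equals the noiseless one. So with probability at least $1-\delta/2$ we have $f_w=h_V$ outside $R$, and
$$P(R)\le\theta(\nu+\varepsilon),\qquad\theta=\frac{4D}{\delta\gamma\tau(\gamma)}\le(D/\delta)^{CD}.$$
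Since $m\le1/\varepsilon$, this stage costs at most $1.06(D-1)\log(1/\varepsilon)+(D/\delta)^{CD}$ labels.

**Stage 2.** From unlabeled data, compute an estimate $\hat p$ that is within $\varepsilon/4$ of $P(R)$, except with probability $\delta/4$. If $\hat p\le3\varepsilon/4$, output $h_V$, whose excess error is at most $P(R)\le\varepsilon$.

Otherwise $p=\hat p+\varepsilon/4$ satisfies $p\ge\varepsilon$ and $P(R)\le p\le2P(R)$. Apply (F7) to the distribution conditioned on $R$, with failure probability $\delta/4$, accuracy $\varepsilon'=\varepsilon/(10p)$ and $\beta=\min\{1,2\nu/p\}$. Predict with its output on $R$ and with $h_V$ elsewhere. The excess error over $f_w$ is at most $P(R)\varepsilon'\le\varepsilon$, and the total failure probability is at most $\delta$.

To count labels, put $\kappa=1+\nu/\varepsilon$. We have $\beta/\varepsilon'\le20\nu/\varepsilon$ and $1/\varepsilon'\le20\theta\kappa$. The first term of (F7) is therefore as claimed. By Young's inequality, the second is at most
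$$C(D/\delta)^2(\theta\kappa)^{3/2}\le\kappa^2+\big(C(D/\delta)^2\theta^{3/2}\big)^4\le2\nu^2/\varepsilon^2+(D/\delta)^{CD}.\qquad∎$$

### B.8 Proof of Theorem 8

Put $J=\lceil\log(1/\varepsilon)\rceil$ and $\gamma=\delta^2/(6J)$. We construct classifiers $h_0,\dots,h_J$ such that $h_j$ has excess error at most $2^{-j}$. Any $h_0$ will do. Round $j$, for $0\le j<J$, has three steps.

1. Draw $m_j=\lfloor\gamma2^{j\alpha}/a\rfloor$ fresh points and label them with $h_j$, at no cost. By (3), these labels all agree with $f_w$ except with probability $\gamma$.
2. Form $V_j$ and $R_j$ as in Lemma 6. When its conclusions hold, $f_w=h_{V_j}$ outside $R_j$, and $P(R_j)\le Da2^{-j\alpha}/(\gamma^2\tau(\gamma))$.
3. Consider the classifiers that are linear on $R_j$ and equal to $h_{V_j}$ elsewhere. Let $h_{j+1}$ minimize the empirical error among them, on $s_j$ fresh examples, where $s_j$ is the sample size in (F8) for accuracy $2^{-j-1}$ and failure probability $\gamma$.

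The class in step 3 has VC dimension at most $D$ and contains $f_w$. So $h_{j+1}$ has the required excess error, except with probability $\gamma$.

Only the examples in $R_j$ need labels. By Markov's inequality, except with probability $\gamma$, their number is at most
$$\frac{s_jP(R_j)}\gamma\le Ca^2\,2^{j(2-2\alpha)}\,\frac{D\big(DJ+\log(1/\gamma)\big)}{\gamma^3\tau(\gamma)}.$$
Summing over $j<J$ gives the stated budget, at which the learner halts.

It remains to define $G$. Label the $J$ samples of step 1 by $f_w$. The conclusions of Lemma 6 fail for at least one of them with probability at most $2J\gamma=\delta^2/3$. Let $G$ be the set of $w$ for which this event has conditional probability at most $\delta/2$. Then $\mu(G)\ge1-\delta$, and $G$ does not depend on the conditional law of the labels. For $w\in G$, the total failure probability is at most $\delta/2+3J\gamma\le\delta$. ∎
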